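# Exact Quantized Averaging by Asynchronous Agents on Unknown Digraphs Takes $\tilde\Theta(n^2)$ Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents on an unknown, fixed, strongly connected digraph, which must obtain the exact average of their integer values and then fall silent. The agents run at arbitrary speeds and links deliver without delay. Each agent can tell its links apart but does not know its in-degree. We determine the worst-case number of transmissions up to a factor $O(\log^2 n)$. First, we give a deterministic algorithm for anonymous agents without global information. It uses polynomial memory and $O(n^2\log^2 n)$ point-to-point transmissions of logarithmic length, whatever the number of links. Second, we prove that $\Omega(n^2)$ transmissions are necessary on digraphs of out-degree at most two. The lower bound persists with identifiers, randomization, unbounded messages, and knowledge of $n$ within a factor of two.

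## I. INTRODUCTION

Quantization and event-triggering both serve to make average consensus cheap. The first shortens the messages, and the second reduces their number.

Rikos and Hadjicostis [1] combined the two in their mass summation algorithms. Integer masses travel through a digraph and merge when they meet, until every node holds the exact average as a ratio of integers. Their last algorithm then stops transmitting, although no node has an identifier or knows the size of the network. The total cost of exact averaging is therefore finite, and one can ask how small it can be made.

We answer this question, up to logarithmic factors, for nodes that share no clock. In the model of Section III, nodes have arbitrary processing delays, links are instantaneous, and in-degrees are unknown. Let $U\geq1$ bound the absolute initial values.

- A deterministic algorithm for anonymous nodes needs only $O(n^2\log^2 n)$ transmissions of $O(\log(nU))$ bits on every strongly connected digraph (Theorem 1). It uses polynomial memory and no broadcasts.
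- Every algorithm needs $\Omega(n^2)$ transmissions on some digraph of out-degree at most two, even with identifiers, random bits and arbitrarily long messages (Theorem 2).

Thus anonymity, determinism, quantization and density together increase the worst-case cost by at most a factor $O(\log^2 n)$.

The algorithm faces two obstacles. Testing a one-way link requires a trip around a cycle, so testing all $m$ links can cost order $nm$. We avoid most tests by counting short probes at their destinations. However, anonymous nodes cannot know whose probes they are counting. We show that the resulting errors either cause a merger or leave the final answer intact.

Section II reviews related work. Sections III and IV give the model and the problem. Section V presents and analyzes the algorithm, Section VI proves the lower bound, and Section VII concludes.

## II. LITERATURE REVIEW

*Probabilistic* algorithms for integer-valued averaging were given in [3] for undirected graphs and in [4] for digraphs. They reach the average up to one quantization step.

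Among *deterministic* algorithms, those of [5] treat anonymous undirected networks. For digraphs, [1] states a bound of $O(nm^2)$ synchronous steps. In [2] the authors study the transmissions and energy used by a similar algorithm, and remark that stopping appears difficult without broadcasts. In [6] the exact average is computed in asynchronous digraphs, with messages of polynomial length that are sent indefinitely. In [7] the optimal time for terminating counting is determined for synchronous dynamic digraphs with leaders.

The closest bound on transmissions that we know is due to Afek and Gafni [8]. With identifiers, they elect a leader and build spanning trees using $O(nm)$ messages, after which the average is easy to compute. Their model allows link delays, which ours does not.

Concerning lower bounds, the quadratic bound of [9] for asynchronous rings applies to deterministic anonymous algorithms that detect termination. The bounds of [10] concern rounds under limited bandwidth. Theorem 2 needs none of these restrictions.

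We borrow several ideas. Levels and chasing tokens come from the election technique of [11], which uses identifiers. Rule 4 below adapts the event trigger of Algorithm 2 in [1]. Depth-first search over one-way links follows [8] and [12]. Locating an outgoing edge by aggregated tests and bisection appears, for undirected graphs with identifiers, in [13]. The lower bound is related to the argument of [14] for termination detection.

**Remark 1.** The analysis in [1] assumes that a packet forwarded in round-robin order reaches every node within $m^2$ steps. This fails on general digraphs. Take links $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i>1$, and serve the latter first. For $1<i<n$, each visit to $v_{i+1}$ requires two visits to $v_i$. A packet starting at $v_1$ therefore needs at least $2^{n-2}$ steps to reach $v_n$. We do not use that bound.

## III. NOTATION AND MATHEMATICAL BACKGROUND

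The network is a fixed strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\geq2$ nodes and no self-edges or parallel edges. Its maximum out-degree is $\Delta$. Node $v$ knows its out-degree $d_v$ and addresses its outgoing links by *ports* $1,\dots,d_v$. It can tell its incoming links apart, but learns of such a link only when a message arrives on it. Nodes have no identifiers and know nothing else about $\mathcal G$.

A *schedule* specifies which nodes are *awake* at each step $k=0,1,\dots$. It is arbitrary, except that every node is awake infinitely often. Nodes do not know $k$. An awake node reads all messages delivered before the current step, in order on each link, and updates its variables. It may then make one *transmission*, that is, send one message through one port. The message reaches the receiver's buffer within that step. Synchronous operation is the case in which all nodes are always awake.

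A *proper prefix* of a sequence is a prefix different from the whole sequence.

## IV. PROBLEM FORMULATION

Each node $v$ has an initial value $y_v\in\mathbb Z$ with $|y_v|\leq U$, where $U$ is unknown. It maintains integer state variables $(y_v^s,z_v^s)$. An execution *succeeds* if it contains finitely many transmissions and, from some step on,

$$
\frac{y_v^s}{z_v^s}=\frac1n\sum_{u\in\mathcal V}y_u\qquad\text{for every }v\in\mathcal V. \tag{1}
$$

As in [1], nodes need not know when (1) has been reached. The cost of an execution is its total number of transmissions.

## V. EVENT-TRIGGERED QUANTIZED AVERAGING WITH MERGING TOKENS

### A. Deterministic Distributed Algorithm

The algorithm runs in *levels* $0,1,\dots$. Each level has its own variables, and each message carries its level. We describe a single level. A node keeps its outgoing messages in a first-in first-out queue, which it serves whenever it is awake.

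A *token* is either in transit or rests at a node. It gives the *names* $1,2,\dots$ to the nodes that it is the first to visit, beginning with its birthplace. Different tokens thus assign the same names. The link at port $p$ of a node named $i$ has *label* $(i,p)$. A link is *used* once a token has been sent over it.

A token performs two kinds of operations, *moves* and *queries*. It carries a *history*, whose first symbol records the out-degree and value of its birthplace. Each further symbol records the outcome of one operation. The next operation is always a function of the history.

**Initialization.** When first awake, before reading any message, node $v$ sets its state to $(y_v,1)$ and gives birth to a token of level $0$.

**Moves.** A move has a port $p$ and possibly a *target* name. To *start* it, the node holding the token sets its *pointer* to $p$, sets its *mark* to the token's history with a flag attached, and sends the token through $p$.

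A node $w$ that receives a token with history $h$ applies the first applicable rule.

1. If a token rests at $w$, the two *merge*. Both are removed, and $w$ ignores this level from then on. It gives birth to a token of the next level, unless it already has a name at that level.
2. If $w$ has no name, it takes the token's next name, and the move ends.
3. The token is *accepted* if it is not a stray, $w$ has no barrier (see Rule 4), and the mark of $w$ is either a proper prefix of $h$ or flagged $h$. The move ends if the mark is flagged $h$ or if $w$ has the target name. Otherwise $w$ sets its mark to $h$, without a flag, and forwards the token through its pointer.
4. Otherwise the token is a *stray* from now on, and its history is frozen. If $w$ has no *barrier*, or one lexicographically smaller than $h$, it sets its barrier to $h$ and forwards the stray through its pointer. If not, the stray rests at $w$.

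The outcome of a move ending by Rule 2 is the out-degree and value of the new node. The outcome of any other completed move is the name of the first node that it reached. Notice that each new mark of a node properly extends its previous mark.

**Maps and turns.** A history determines a *map*. It has vertices $1,\dots,s$, with recorded out-degrees and values, some labeled edges, and a *current vertex* $j$. Every other vertex has a *tree edge*, namely the edge by which the token last started from that vertex. We speak of vertices and edges in a map, and of nodes and links in $\mathcal G$.

A *turn* through port $p$ begins with a move through $p$ without a target.

- If this move names a node, the map gains vertex $s+1$ and the edge $(j,p)$ with head $s+1$. The new vertex becomes current.
- Otherwise the outcome is a name $i$. The map gains the edge $(j,p)$ with head $i$, unless it is already present. This edge and the tree path from $i$ to $j$ form the *cycle of the turn*. The token then makes a second move through $p$, whose target is a vertex of this cycle. That vertex becomes current.

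In both cases, the tree edges still form a spanning tree directed towards the current vertex. The map is updated when the turn ends. A *trial* is a turn through a port proposed by a search, defined below. Its second move, if any, has target $j$. All other turns follow edges already in the map.

A vertex is *active* if it can be reached from the current vertex in the map. The edges leaving active vertices are also called active. Lemma 1 shows that the active vertices form an interval $\{\rho,\dots,s\}$. We write $y$ for the sum of their values. A trial is *wasted* if its outcome is a name that is already active.

**Sweeps.** A *sweep* is a depth-first search implemented by turns. At the current vertex $j$, a rule either supplies a port or declares $j$ *finished*.

If a port is supplied, the token turns through it. The turn ends at the head of the edge if this sweep has not yet visited the head. Otherwise it ends at $j$, and the edge is called a *return edge*.

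When $j$ is finished, let $\mathrm{low}(j)$ be the earliest visited head of a return edge leaving $j$ or one of its descendants. If $\mathrm{low}(j)$ exists and was visited before $j$, the token retreats. It turns through such an edge if that edge leaves $j$, and otherwise through the edge to the child from whose subtree it leaves. The target is the parent of $j$. In all other cases the sweep ends.

A *tour* is a sweep whose rule supplies each map edge leaving $j$ once.

**Searches.** To *probe* with tag $\tau$ at the current vertex $j$, the token's node sends $(\tau,j,p)$ through every port $p$. The token waits until a step after the last of these transmissions. Nodes record probes before handling their other messages.

A *search* has a tag $\tau$ and an ordered list $P$ of probed labels. Each of its queries asks for the number of probes with tag $\tau$ and label in an interval of $P$. The first interval is $P$ itself. If the answer is at least $|P|$, the search is *complete*. Otherwise the token bisects, always keeping a half whose count is less than its length. It ends with a *missing label*, whose count is zero.

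To issue a query, the token hands its history $h$ to its node. A node named $i$ that obtains the query $h$ for the first time computes the map of $h$ and does the following.

- It forwards $h$ through the ports of all map edges leaving $i$.
- It counts the relevant probes that it had recorded when it obtained the first query of this search.
- It adds one reply for each active tree edge entering $i$, and sends the sum as a reply through the tree edge of $i$. If $i$ is current, it instead keeps the sum for a token with history $h$.

Queries and replies carry $h$ and the label of their link. They are held back, in order, until that link is used. A receiver ignores them unless its name is the head of that edge in the map.

An *announcement* is forwarded like a query and has no replies. A node that obtains it sets its state to $(y,s)$, unless it has already obtained an announcement of a higher level.

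> **Algorithm 1: Program of a Token**
>
> **Step 1. Exploration.** Perform a sweep with the following rule. At $j$, probe and search with tag $(j,\rho,s,y)$. If the search is complete, declare $j$ finished. Otherwise make a trial through the missing port.
>
> **Step 2. Verification.** Perform a tour, probing with tag $(0,\rho,s,y)$ on the first visit to each vertex. Then search over all labels probed in this tour.
>
> **Step 3. Decision.** If that search is complete, announce and stop. Otherwise go by turns along a shortest map path to the vertex of the missing label, make a trial through the missing port, and stop.
>
> **Exception.** After any wasted trial, perform a tour and stop.

A stopped token rests at its node. A token also stops if an instruction cannot be carried out or an outcome contradicts its map.

**Example 1.** Consider the directed ring with values $9,3,9,3$ from [1], under synchronous operation. Opposite nodes behave identically. The four initial tokens merge in pairs, and each of the two new tokens names two nodes. A trial from a node named $2$ reaches the other token's node named $1$, so the tokens exchange places without noticing. Each obtains a two-vertex map and announces $(12,2)$. Its search relies on probes from the other half of the ring.

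### B. Number of Transmissions

**Lemma 1.** *The following hold for every token.*

(a) *The active vertices form a strongly connected interval $\{\rho,\dots,s\}$. Every active edge lies on the cycle of a completed turn, and this cycle is active.*

(b) *The target of every retreat lies on the cycle of its turn. When the exploration ends normally, all active vertices are finished. A tour turns through every active edge.*

(c) *A token that names $s$ nodes makes $O(s)$ turns, probings and searches.*

*Proof.* (a) Call the edge that discovered vertex $i$ a *bridge* as long as it has not been on the cycle of a turn. By induction, while it is a bridge, it is the only edge between $\{1,\dots,i-1\}$ and $\{i,\dots,s\}$, and the current vertex lies in the second set. Indeed, a turn that adds an edge back to the first set has a cycle that returns through the bridge.

Every edge other than a bridge lies on the cycle of a turn. Let $\rho$ be the largest head of a bridge, or $1$ if there is none. No edge leaves $\{\rho,\dots,s\}$, the discovery edges connect this set, and every edge within it lies on a cycle. This proves (a).

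(b) The tree edge of a previously finished vertex $i$ leads either to $\mathrm{low}(i)$ or to a child with the same low value. Moreover, $\mathrm{low}(i)$ was visited before $i$. A retreat from $j$ therefore passes through successively earlier low values until it reaches an unfinished vertex visited before $j$. From there the tree edges follow the depth-first path to $j$, which contains the parent of $j$.

If the exploration ends at $j$, no map edge leaves the set consisting of $j$ and its descendants. These are then the active vertices, and they are finished. For a tour, the same observation and strong connectivity show that all active vertices are finished at its end.

(c) Apart from at most one wasted trial, each trial adds a vertex or destroys a bridge. Hence there are at most $2s$ trials and map edges. Each sweep has at most $s$ retreats. Each search in Step 1 leads to a trial or finishes a vertex. ∎

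**Lemma 2.** *Each level can be implemented with $O(n^2\log(2\Delta))$ transmissions of $O(\log(nU))$ bits.*

*Proof.* A node is named at most once, so the map sizes of all tokens sum to at most $n$. A search takes $O(\log(2\Delta))$ queries in Step 1 and $O(\log(2s\Delta))$ in Step 2. By Lemma 1(c), the number of distinct histories, including all prefixes, is

$$
T=O(n\log(2\Delta)).
$$

The first use of a link is the start of a move, so there are $O(n)$ used links.

Marks and barriers strictly increase. For each history, a node therefore sends at most one non-stray token, one stray and one reply. A used link carries each query or announcement at most once. This gives $O(nT)$ messages. There are also $O(n\Delta)$ probes.

Histories travel only over used links. The two ends of such a link number all histories and prefixes that have crossed it. A history is sent as the number of its longest known prefix, followed by its remaining symbols, one per transmission. This adds at most $T$ transmissions per used link. All numbers, symbols and tags have $O(\log(nU))$ bits. ∎

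Each birth above level $0$ consumes two tokens, so level $\ell$ has at most $n/2^\ell$ tokens. There are thus at most $1+\log_2 n$ levels. In particular, all queues eventually empty and every message is read.

### C. Deterministic Convergence Analysis

*Setup:* Fix an execution and consider the highest level at which a token is born. No tokens merge at this level. Lemmas 3 to 6 refer to it.

**Lemma 3.** *No token becomes a stray.*

*Proof.* Suppose otherwise, so that some node has a barrier. Once a node has a barrier, its pointer and mark are final. The last token that it sends is a stray carrying its final barrier, and the receiver ends with a barrier at least as large. Following pointers, we find a cycle $Z$ whose nodes all have the same final barrier $h$.

Consider a stray that is forwarded on $Z$, or a token that becomes a stray on arriving over a link of $Z$. It remains on $Z$ and eventually rests after crossing one of its links. Since it never merges, it is the last token on that link, so its history is $h$. In particular, the nodes of $Z$ never have a barrier other than $h$.

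Let $z$ be a node of $Z$ that starts a move last. Any non-stray token that leaves a node of $Z$ from that moment on stays on $Z$. Its move cannot end, since it could not start again and the stray behind it would merge with it. It therefore becomes a stray, so its history is $h$. Hence that last start gave $z$ the flagged mark $h$, and no longer history has overwritten it.

Now let $x\to w$ be a link of $Z$, and suppose that the final mark of $w$ is flagged $h$ or a proper prefix of $h$. Let $g$ be the final mark of $x$, which is the history of the last non-stray token sent by $x$. Suppose that this token became a stray at $w$. Then $g=h$, and it was forwarded because it was not last on its link. So $w$ had no barrier and already had its final mark. But then Rule 3 would have accepted the token, a contradiction.

Thus the token was accepted at $w$ or named $w$. It either left the unflagged mark $g$ there or later started with a longer history. In both cases $g$ is a proper prefix of $h$. Applying this backwards around $Z$ from $z$ shows that the final mark of $z$ is a proper prefix of $h$, a contradiction. ∎

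By Lemma 3 and the rules for moves, we have the following *ordering property*. Every token arriving at a node finds it unoccupied, and its history properly extends those of all earlier arrivals.

*Stage $t$* of a token is the moment at which its history has $t$ symbols. A stopped token keeps its history and position at all later stages. Different tokens need not reach stage $t$ at the same time step.

**Lemma 4.** *Every token runs Algorithm 1 to its end. For each $t$, the nodes named up to stage $t$ can be partitioned into* basins, *one per token, with the following properties relative to the token's map at stage $t$.*

(a) *The basin has exactly one node of each name, with the recorded out-degree and value. The token is at the node with the current name, called the* root.

(b) *For every map edge $(i,p)$, port $p$ of the basin's node $i$ has been used by stage $t$ and leads to a node with the name of the head. For a tree edge, that node is in the same basin, and $p$ is the pointer left by the moves completed by stage $t$.*

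(c) *Assign to each node the history of its basin's token. This history is only extended from one stage to the next.*

(d) *If a node's name is on the cycle of a completed turn in that history, the node lies on a closed walk of used links whose names and labels repeat this cycle.*

*Proof.* At stage $1$ the basins are the birthplaces. Assume the properties up to stage $t$, and consider the next operation of the tokens with a given history $h$ of length $t$.

*A query.* Let $x$ be a non-root node of the basin with an active name, and let $x'$ be its tree successor. By Lemma 1(a) and (d), the link $x\to x'$ lies on a closed walk along which the query is forwarded. So if $x'$ obtains the query, then so does $x$. Starting at the root, we see that all active nodes of the basin obtain it. Their replies reach the root by (b), so the query ends. The basins are unchanged.

*The first move of a turn.* If token $A$ names a node, add that node to its basin. Otherwise, by the ordering property, $A$ enters a node named by stage $t$. This node lies in the basin of some token $B$, possibly $A$ itself. The ordering property also shows that $A$ finds the pointers described in (b), so it reaches the root of $B$.

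Token $B$ was born there or arrived with a history shorter than $t$, hence before $A$. So $B$ has left, with a history of length at least $t$. Since $A$ is accepted, that history is $h$, and the move of $A$ ends there. Put $\sigma(A)=B$. The function $\sigma$ is injective, because arrivals at a node have distinct histories.

The corresponding move of $B$ cannot have named a node. If it had, the second move of $A$ would reach that node with a different outcome following $h$, and $A$ could not be accepted. Thus $\sigma$ permutes those tokens with history $h$ that did not name a node. Give $A$ the basin of $\sigma(A)$.

*The second move of a turn.* Token $A$ retraces the first move of $\sigma(A)$. Suppose that its target is the current name $j$. The preceding argument shows that $A$ stops at the next root and that $\sigma(A)$ has the same history as $A$. In particular, their first moves had the same outcome. We permute the basins again.

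Suppose that the target is $j'\neq j$. The edge was then already in the map, so the first outcomes agree by (b). Token $A$ stops at node $j'$ of the basin that it enters. Let $S$ be the set of names whose old tree path contains $j'$. The new basin of $A$ takes the names in $S$ from the basin entered, and the other names from the basin left. The new tree edge of $j$ has its head in $S$, so (a) and (b) hold. Since $\sigma$ is a permutation, the new basins form a partition.

In both cases, the first moves of the tokens in a cycle of $\sigma$ join into the closed walk required in (d). Nodes are exchanged only between basins with equal histories. This gives (c) and preserves the assertions about earlier edges and turns. Finally, (a) and (b) show that every instruction can be carried out and that no outcome contradicts the map. ∎

**Lemma 5.** *No node has two used incoming links with the same label. Consequently, a query returns exactly the sum of the counts of the active nodes in its token's basin.*

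*Proof.* Consider the first token sent over a link labeled $(i,p)$. Its history contains no earlier move starting with that label. Otherwise the link would already have been used, by Lemma 4(b) or, within the same turn, by the first move of $\sigma(A)$.

If two such first tokens reached the same node, one history would be a proper prefix of the other. The longer history would then contain a move starting with label $(i,p)$, which is impossible.

It follows that the replies added by an active node of a basin come precisely from its active tree children in that basin. ∎

A probe of a slow token may be sent only after its destination has counted. The next lemma shows that this does not waste a trial at the highest level.

**Lemma 6.** *No trial is wasted.*

*Proof.* Suppose that a trial with label $(j,p)$ is wasted. Let $f$ be the token's final history, and let $W$ be the set of active nodes of all basins with final history $f$.

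The outcomes in the closing tour are determined by the map. By Lemma 4(c), the active parts of the corresponding basins have union $W$ throughout that tour. The tour turns through every active edge, including $(j,p)$. The permutation $\sigma$ of such a turn shows that its port maps the nodes of $W$ with the tail's name bijectively onto those with the head's name. By Lemma 5, no used link that realizes an active edge enters $W$ from outside.

Let $h$ be the first query of the search that proposed $(j,p)$. The active interval has not changed since the probing for that search. Let $k$ be the first step at which a node of $W$ obtains $h$. Since $h$ cannot enter from outside, that node obtains it from a token.

This token transmitted its probe with label $(j,p)$ before step $k$. Since then it has traveled only over links that realize active edges, so it probed from a node of $W$. The probe therefore reached a node $w\in W$ before step $k$, and $w$ included it in its count.

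By Lemma 4(c), however, $w$ belonged to a basin whose search declared $(j,p)$ missing. This contradicts Lemma 5. ∎

**Theorem 1.** *In the model of Section III, the algorithm succeeds on every strongly connected digraph, for all integer initial values and every schedule. It makes*

$$
O\big(n^2\log n\,\log(2\Delta)\big)=O(n^2\log^2 n)
$$

*transmissions of $O(\log(nU))$ bits, and uses memory polynomial in $n$ and $\log U$.*

*Proof.* The number of transmissions follows from Lemma 2 and the number of levels. The memory bound follows because a node needs to store only its input, its messages, and data computed from them. It remains to prove (1).

By Lemmas 4 and 6, every token of the highest level finishes Steps 1 and 2. Let $\rho^*$ be the largest value of $\rho$ in a verification tag. We first show that the exploration overlooks no exit from a name $j\geq\rho^*$.

Fix such a $j$, and let $N_j$ be the set of nodes that receive the name $j$ at a birth or during an exploration. For $u\in N_j$, follow its history as in Lemma 4(c). At the end of the exploration $j$ is active, hence finished. Let $\tau(u)$ be the tag of the search that finishes $j$, and let $B(u)$ be the active part of the basin of $u$ at that search.

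The sets $B(u)$ are pairwise disjoint. If two share a node, their histories are comparable by Lemma 4(c). They are then equal, because $j$ is finished only once, so the basins coincide.

*Claim: every link leaving $u\in N_j$ ends in $B(u')$ for some $u'\in N_j$ with $\tau(u')=\tau(u)$.*

Between two searches at $j$ there is a trial that is not wasted, so the pair $(s,-\rho)$ increases lexicographically. We use downward induction on this pair. Fix a tag $\tau$ and let $\Gamma=\{u\in N_j:\tau(u)=\tau\}$.

A node outside $\Gamma$ that probes with tag $\tau$ finishes $j$ with a larger pair. By induction and disjointness, none of its links ends in $\bigcup_{u\in\Gamma}B(u)$. The complete searches of $\Gamma$ count at least $\sum_{u\in\Gamma}d_u$ probes in that union. All of them come from $\Gamma$, which sends exactly that many probes with tag $\tau$. So all its links end in the union, proving the claim.

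The vertices that were active when $j$ was finished are reachable from $j$, so they are still active after the exploration. By the claim, every link leaving $u$ therefore leads to a name that is active in the verification of its basin.

Now choose a verification tag $\tau^*=(0,\rho^*,s,y)$. If a search with this tag found a missing label, the trial in Step 3 would be wasted, contrary to Lemma 6. So all searches with tag $\tau^*$ are complete.

Let $\alpha$ be the number of these searches, and let $W^*$ be the union of the active parts of their basins. These parts are disjoint, as above. Probes with tag $\tau^*$ are sent exactly by the nodes of $W^*$, once through each port. Since all the searches are complete, all these probes land in $W^*$. Strong connectivity gives $W^*=\mathcal V$.

Hence every token has verification tag $\tau^*$. Some node is named $1$, so $\rho^*=1$, and

$$
n=\alpha s,\qquad \sum_{v\in\mathcal V}y_v=\alpha y .
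$$

Every token announces $(y,s)$. As in Lemma 4, the announcement reaches its whole basin. No higher level can override it, so (1) holds. ∎

## VI. LOWER BOUND ON THE NUMBER OF TRANSMISSIONS

We now give the nodes additional capabilities. They have distinct identifiers, know those of their out-neighbors, and may use random bits. They know a number $N$ with $N/2\leq n\leq N$. Messages may have any length, and a broadcast counts as one transmission. In-degrees remain unknown.

**Theorem 2.** *Suppose that an algorithm with these capabilities succeeds with probability at least $2/3$ for every strongly connected digraph, all initial values in $\{0,1\}$, and every schedule fixed in advance. Then, for all sufficiently large $N$, it makes $\Omega(N^2)$ transmissions in expectation on some such instance with $N$ nodes and out-degree at most two.*

The proof reveals the network one piece at a time. Each new piece might be the last, so news of it must travel down a long path before the next piece wakes.

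*Proof.* Let $L=\lfloor N/7\rfloor$. Take a node $r$ and two directed paths $P_a,P_b$, each with a link from its last node to $r$. The paths have $N-3L-1$ nodes in total and at least $L$ each.

*Piece $i$* consists of a node $c_i$ and its two out-neighbors $a_i,b_i$. Choose sides $w_i\in\{a,b\}$ and values $x_i\in\{0,1\}$ independently and uniformly. Node $c_i$ has value $x_i$, and all other nodes have value $0$.

The digraph $G_i$ contains $r$, both paths, pieces $1,\dots,i$, and the link $r\to c_1$. For $j<i$, the out-neighbor of $c_j$ on side $w_j$ has a link to the first node of $P_{w_j}$, and the other has a link to $c_{j+1}$. In piece $i$, nodes $a_i$ and $b_i$ have links to the first nodes of $P_a$ and $P_b$, respectively.

Each $G_i$ is strongly connected, has out-degree at most two, and has between $N/2$ and $N$ nodes. The digraph $G_L$ has exactly $N$ nodes. A node has the same identifier and random bits in all these digraphs.

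Node $r$ and the paths are always awake. Piece $i$ sleeps before a step $t_i$ and is always awake afterwards. Let $E_i$ be the run on $G_L$ in which pieces $i,\dots,L$ never wake. It agrees with the actual run before $t_i$, and it does not depend on $x_i$, $w_i$ or $t_i$.

Put $\delta=1/60$ and choose $t_1<\dots<t_L$ successively. Take $t_i$ so large that, with probability at least $1-\delta$, the run $E_i$ either makes $N^2$ transmissions before $t_i$ or makes none from step $t_i-1$ on. This is possible because every run has either infinitely many transmissions or eventually none.

If the first alternative has probability at least $\delta$ for some $i$, the theorem follows. Otherwise the second has probability at least $1-2\delta$ for every $i$. When it holds, we call $E_i$ *settled*.

Fix the random bits and the choices for the earlier pieces, with $E_i$ settled. Compare the runs on $G_i$ for $x_i=0$ and $x_i=1$. If $r$ receives nothing from $t_i$ on in both runs, its states coincide although the averages differ. One of the two runs then fails, so this situation has probability at most $2/3$.

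With probability at least $1/3-2\delta$, therefore, $E_i$ is settled and some value $x^*$ causes a new message to reach $r$. Let $w^*$ be a side through which the first such message arrives. With conditional probability $1/4$ we have $(x_i,w_i)=(x^*,w^*)$.

In that case, for $i<L$, the same message reaches $r$ in $E_{i+1}$. Indeed, until it arrives, $r$ and the earlier pieces remain silent as in $E_i$. So $c_i$, its out-neighbor on side $w^*$, and the path $P_{w^*}$ behave exactly as on $G_i$. A path node that receives nothing new also remains silent. Hence every node of $P_{w^*}$ transmits at or after $t_i$.

If $E_{i+1}$ is settled, these transmissions precede $t_{i+1}$ and belong to the actual run. The expected number of transmissions in $[t_i,t_{i+1})$ is thus at least

$$
L\left(\frac{1/3-2\delta}{4}-2\delta\right)=\frac L{24}.
$$

Summing over $i<L$ gives $L(L-1)/24$. Some fixed choice of the sides and values attains at least this expectation. ∎

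## VII. CONCLUDING REMARKS

For nodes with arbitrary processing delays, instantaneous links and unknown in-degrees, exact averaging with transmission stopping costs between $\Omega(n^2)$ and $O(n^2\log^2 n)$ transmissions in the worst case. For any fixed bound $\Delta\geq2$ on the out-degree, the gap is a single logarithm. The algorithm also shows that unicast transmissions alone suffice for stopping in this model, a point raised in [2].

Two restrictions of the upper bound remain. The algorithm stores histories, whereas mass summation stores only a few integers. Also, Lemma 6 uses the immediate delivery of probes. We do not know whether a nearly quadratic deterministic bound is possible with logarithmic memory, or under arbitrary link delays. Theorem 2 applies in both settings.
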